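# Sharp Degree Thresholds for Exact Recovery of Gaussian Camera Locations by LUD and ShapeFit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lerman, Shi and Zhang proved that Least Unsquared Deviations (LUD) recovers $n$ Gaussian camera locations in $\mathbb R^3$ from corrupted pairwise directions on Erdős–Rényi graphs of polynomial degree. We determine how far the degree can be lowered when an adversary corrupts at most $k$ directions per camera, for fixed $k\ge1$. On $G(n,p)$ with $np\le n^{1/10}$, the threshold for exact recovery by LUD is $np=\log n+(\frac23+o(1))\log n/\log\log n$. For ShapeFit it is $np=\log n+(k+o(1))\sqrt{2\log n}$. Among all graphs chosen independently of the locations, the least maximal degree that suffices is $(1+o(1))\log n/\log\log\log n$ for LUD and $(1+o(1))\log n/\log\log n$ for ShapeFit. Random regular graphs attain both values. The gap between the two programs is caused by short edges whose directions are correct.

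## 1 Introduction

A global Structure from Motion pipeline first estimates the camera orientations. It then has to locate the cameras from the directions between some pairs of them, and mismatched features make some of these directions wrong. The two standard convex programs for this step are LUD [14] and ShapeFit [8]. We ask how many neighbors a camera needs before they can correct a few wrong directions exactly.

**The model.** We use the model of Hand, Lee and Voroninski [8]. The locations $t_1^*,\dots,t_n^*\in\mathbb R^3$ are i.i.d. $N(0,I)$ and independent of the view graph $G=([n],E)$. In [8] the graph is drawn from $G(n,p)$; we also consider other graphs. Put
$$\ell_{ij}=\|t_i^*-t_j^*\|,\qquad \gamma^*_{ij}=(t_i^*-t_j^*)/\ell_{ij}.$$
Every edge carries a unit vector $\gamma_{ij}=-\gamma_{ji}$. It is arbitrary on a set $E_b$ of bad edges and equals $\gamma_{ij}^*$ on the remaining, good, edges.

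**The programs.** LUD solves
$$\min_{t,\alpha}\ \sum_{ij\in E}\|t_i-t_j-\alpha_{ij}\gamma_{ij}\|\quad\text{s.t.}\quad \alpha_{ij}\ge1,\ \ \sum_it_i=0,$$
and ShapeFit solves
$$\min_t\ \sum_{ij\in E}\|P_{\gamma_{ij}^\perp}(t_i-t_j)\|\quad\text{s.t.}\quad\sum_{ij\in E}\langle t_i-t_j,\gamma_{ij}\rangle=1,\ \ \sum_it_i=0.$$
A program is *exact* if it has a solution and every solution has the form $t_i=ct_i^*+b$ with $c>0$. Given the graph and the locations, it is *$k$-robust* if it is exact for every $E_b$ of maximal degree at most $k$ and every choice of directions on $E_b$. In the notation of [11], $k=\epsilon_bn$.

### 1.1 Previous Works

Özyeşil and Singer [14] introduced LUD and observed exact recovery in experiments. ShapeFit was proved exact for $p=\Omega(n^{-1/2}\log^{1/2}n)$ and $\epsilon_b=O(p^5/\log^3n)$ in [8]. Lerman, Shi and Zhang [11] proved LUD exact for $p=\Omega(n^{-1/3}\log^{1/3}n)$ and $\epsilon_b=O(p^{7/3}/\log^{9/2}n)$. They remarked that the exponent $1/3$ can be brought close to $1/2$.

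The strongest later guarantee in this model that we know of is due to Li, Shi and Lerman [12]. It concerns a cycle-consistency method and allows $\epsilon_b=O(p/\log^{1/2}n)$ when $p=\Omega(n^{-1/2}\log^{1/2}n)$. These analyses, like the recent one in [5], rely on triangles and so need polynomial degree in $G(n,p)$. We know of no earlier sharp degree threshold for either program under adversarial corruption.

The two programs have been compared numerically in [7, 11, 15]. The authors of [11] suggest that LUD is less accurate under light corruption because it stretches short edges. Their proof accordingly treats short good edges as though they were bad. We show that this loss is real, and that it determines the degree LUD needs.

### 1.2 This Work

We write w.h.p. for "with probability tending to 1 as $n\to\infty$". The first theorem gives the limit to which the assumption on $p$ in [11] can be weakened.

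**Theorem 1.** *Fix an integer $k\ge1$ and $0<\zeta<1/2$. Let $G\sim G(n,p)$ with $np\le n^{1/10}$.*

*(a) LUD is w.h.p. $k$-robust if*
$$np\ge\log n+\Big(\frac23+\zeta\Big)\frac{\log n}{\log\log n}.$$
*It is w.h.p. not even 1-robust if $np\le\log n+(\frac23-\zeta)\log n/\log\log n$.*

*(b) ShapeFit is w.h.p. $k$-robust if*
$$np\ge\log n+(1+\zeta)k\sqrt{2\log n}.$$
*It is w.h.p. not $k$-robust if $np\le\log n+(1-\zeta)k\sqrt{2\log n}$.*

The common term $\log n$ is the connectivity threshold of $G(n,p)$. On regular graphs this term is absent, and the two thresholds differ by an unbounded factor.

**Theorem 2.** *Fix $0<\zeta<1/2$ and put*
$$D_{\rm LUD}=\frac{\log n}{\log\log\log n},\qquad D_{\rm SF}=\frac{\log n}{\log\log n}.$$

*(a) On every graph of maximal degree at most $(1-\zeta)D_{\rm LUD}$, LUD is w.h.p. not 1-robust. On a uniformly random $D$-regular graph with $(1+\zeta)D_{\rm LUD}\le D\le n^{1/10}$, it is w.h.p. $\lfloor\sqrt{D/\log D}\rfloor$-robust.*

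*(b) On every graph of maximal degree at most $(1-\zeta)D_{\rm SF}$, ShapeFit is w.h.p. not 1-robust. On a uniformly random $D$-regular graph with $(1+\zeta)D_{\rm SF}\le D\le n^{1/10}$, it is w.h.p. $k$-robust for each fixed $k$.*

Across its threshold, the tolerance of LUD thus jumps from zero to at least $\lfloor\sqrt{D/\log D}\rfloor$ bad edges per camera.

The negative results for LUD do not need an adaptive adversary. The bad edges form a matching that depends only on $G$. They may carry any directions chosen independently of the locations, such as uniformly random ones. Nor is information lacking: for fixed $k$, constant degree already determines the locations (Appendix B).

The theorems are asymptotic and concern exact recovery. We do not estimate the size of the error when recovery fails. Our recovery results treat sparser graphs than [11] does, and do not contain its theorem.

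## 2 Proof of Theorems 1 and 2

Section 2.1 rewrites the two programs. Section 2.2 shows that on an expander, failure requires a *fragile* vertex, and bounds the probability of one. Section 2.3 gives a matching criterion for failure on any graph. Section 2.4 combines them. The three intermediate theorems are proved in Sections 3–5.

Throughout, $0<\delta\le1/100$ is fixed and $n$ is sufficiently large. Unnamed positive constants are denoted by $C$ and $c'$. Vertex $i$ has neighborhood $N(i)$ and degree $d_i$. We write $P_{ij}$ for the projection onto the orthogonal complement of $\gamma_{ij}^*$.

### 2.1 Reformulation of the Programs

Both objectives are translation invariant, so we ignore the centering constraint. Eliminating $\alpha$ as in [11], LUD minimizes the convex function
$$\mathcal F(t)=\sum_{ij\in E}\operatorname{dist}\big(t_i-t_j,\ \{\alpha\gamma_{ij}:\alpha\ge1\}\big).$$
Each summand is 1-Lipschitz in $t_i-t_j$ and is at least $\|P_{\gamma_{ij}^\perp}(t_i-t_j)\|$.

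Put $F(c)=\mathcal F(ct^*)$. Its minimizers are the *oracle scales* of [11], which we do not assume to be unique. Every edge contributes a convex $\ell_{ij}$-Lipschitz function to $F$. A good edge contributes $(1-c\ell_{ij})_+$.

Let $\mathcal R$ be the ShapeFit objective, and write its scale constraint as $\mathcal L(t)=1$. When $\mathcal L(t^*)>0$, put
$$\lambda=\mathcal R(t^*)/\mathcal L(t^*),\qquad \Phi=\mathcal R-\lambda\mathcal L. \tag{1}$$
The function $\Phi$ is convex and positively homogeneous. It vanishes at the positive multiples of $t^*$ and equals $\mathcal R-\lambda$ on the feasible set.

### 2.2 Exact Recovery in the Absence of Fragile Vertices

Here and in Sections 3 and 4 we assume
$$(\log n)^{0.99}\le D\le n^{1/10},\qquad 1\le k\le\sqrt D. \tag{2}$$

**Definition 2.1.** A graph with adjacency matrix $A$ is a *$D$-expander* if:

1. $\|A-(D/n)\mathbf 1\mathbf 1^T\|\le\theta D$, where $\theta=1/\log D$.
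2. All degrees are at most $3D$, and every vertex has fewer than 10 neighbors of degree below $D/2$.
3. Any two vertices have at most two common neighbors.

Put $r=6(k/D)^{1/4}$. An edge is *short* if $\ell_{ij}\le r$, and $s_i$ is the number of short edges at $i$. Let $U_1,U_2,U_3$ be the balls of radius $1/8$ about $0,e_1,e_2$, and let $\pi_0$ be the least of their Gaussian measures.

A vertex $i$ is *strong* if
$$\|t_i^*\|\le D^{1/3},\qquad s_i\le D^{0.65},$$
and it has at least $\pi_0D/4$ neighbors located in each $U_l$. Otherwise it is *weak*.

**Definition 2.2 (Good-Bulk Condition).** Every vertex has at most $D^{0.4}$ weak neighbors, and
$$\sum_i\|t_i^*\|\le2n,\qquad\sum_{ij\in E}\ell_{ij}\ge\frac{nD}4,\qquad\sum_{ij\text{ short}}\ell_{ij}\ge5kn. \tag{3}$$

**Definition 2.3.** A vertex $i$ is *LUD-fragile* if there are a unit vector $u$ and a set $I\subseteq N(i)$ with $|I|\le D^{0.4}+k$ such that
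$$\sum_{j\in N(i)\setminus I:\ \ell_{ij}>r}\|P_{ij}u\|\le(1+\delta)(k+s_i). \tag{4}$$
It is *ShapeFit-fragile* if, for some such $u$ and $I$,
$$\sum_{j\in N(i)\setminus I}\|P_{ij}u\|\le(1+\delta)\Big(k+\frac{10kd_i}{D}\Big). \tag{5}$$

**Theorem 3.** *Let $G$ be a $D$-expander with distinct locations that satisfy the good-bulk condition. If no vertex is LUD-fragile, then LUD is $k$-robust. If no vertex is ShapeFit-fragile, then ShapeFit is $k$-robust.*

**Theorem 4.** *On a $D$-expander, Gaussian locations satisfy the good-bulk condition w.h.p. Moreover, with $\Gamma=\exp(C(D^{0.4}+k^2)\log D)$,*
$$\Pr(i\text{ is LUD-fragile})\le\Gamma\left(\frac{2/3+6\delta}{\log(D/k)}\right)^{d_i}. \tag{6}$$
*For every $\beta\in[\sqrt D,D]$, writing $\rho^2=1+\|t_i^*\|^2$,*
$$\Pr(i\text{ is ShapeFit-fragile})\le\Gamma e^{(1+2\delta)\beta k}\ \mathbb E\left[\Big((1+\delta)e^{20\beta k/D}\frac{\rho^2}{\beta^2}\Big)^{d_i}\right]. \tag{7}$$

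### 2.3 Failure on Graphs with Low Degrees

The next theorem needs no expansion.

**Theorem 5.** *Let $G$ have maximal degree at most $\Delta$, where $\Delta\to\infty$ and $\Delta\le4\log n$. Let $d\le\Delta$ be a positive integer.*

*(a) Suppose that $M$ vertices have degree at most $d$ and*
$$M\Delta^{-9}\left(\frac{2/3-7\delta}{\log\Delta}\right)^d\to\infty.$$
*Then there is a matching $E_b$, depending only on $G$, such that for any directions on $E_b$ chosen independently of the locations, LUD is w.h.p. not exact.*

*(b) Fix $k\ge1$. Suppose that $d\to\infty$, that $M$ vertices have degree in $[k,d]$, and that*
$$M\Delta^{-4}\left(\frac{(1-6\delta)ek^2}{2d}\right)^d\to\infty.$$
*Then ShapeFit is w.h.p. not $k$-robust.*

### 2.4 Conclusion of Theorems 1 and 2

Take $\delta=\zeta/100$. Appendix A shows that the random graphs in the recovery statements are w.h.p. $D$-expanders, with $D=np$ in Theorem 1. By Theorems 3 and 4, recovery follows once the expected number of fragile vertices on that event tends to zero.

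**Recovery in Theorem 1.** Since $d_i$ is binomial, $\mathbb E z^{d_i}\le e^{1+D(z-1)}$ for $z\ge0$. By (6), the logarithm of the expected number of LUD-fragile vertices is at most
$$\log n-D+\Big(\frac23+6\delta\Big)\frac{D}{\log(D/k)}+CD^{0.4}\log D. \tag{8}$$
In (7) take $\beta=(1+\delta)\sqrt{2D}$. The base $z$ of the power then satisfies $Dz\le\rho^2/(2+\delta)$, and $\mathbb Ee^{\rho^2/(2+\delta)}$ is a finite constant. The corresponding bound for ShapeFit is therefore
$$\log n-D+(1+4\delta)k\sqrt{2D}+CD^{0.4}\log D. \tag{9}$$
Both (8) and (9) decrease in $D$, and each tends to $-\infty$ at the lower end of its stated range.

**Recovery in Theorem 2.** Now $d_i=D$. For $k\le\sqrt{D/\log D}$ we have $\Gamma\le C^D$. By (6), the expected number of LUD-fragile vertices is at most $n(C/\log D)^D$, which tends to zero for $D\ge(1+\zeta)D_{\rm LUD}$.

For ShapeFit take $\beta=D$ in (7), and use $\mathbb E\rho^{2D}\le4^DD!\,\mathbb Ee^{\rho^2/4}$. This gives $n(C/D)^D$ with $C$ depending on $k$, which tends to zero for $D\ge(1+\zeta)D_{\rm SF}$.

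**Failure in Theorem 2.** Neither program is exact if there is an isolated vertex. Otherwise apply Theorem 5 with $M=n$, $k=1$, and $d=\Delta$ equal to the integer part of the assumed degree bound. In both parts, the quantity that must diverge is $n^{\zeta-o(1)}$.

**Failure in Theorem 1.** Put $\nu=np$. If $\nu\le\frac12\log n$, there is w.h.p. an isolated vertex [3]. Otherwise $\frac12\log n<\nu\le1.1\log n$, and w.h.p. all degrees are at most $\Delta=4\log n$.

For $d\le\nu$, the number $M_d$ of vertices of degree $d$ has mean $(1+o(1))ne^{-\nu}\nu^d/d!$. Conditioning on the edge between two vertices shows that the probability that both have degree $d$ is asymptotic to the product of the two probabilities. Hence $M_d\ge\frac12\mathbb EM_d$ w.h.p. whenever $\mathbb EM_d\to\infty$.

For LUD, let $z=(2/3-7\delta)/\log\Delta$ and $d=\lfloor z\nu\rfloor$. Stirling's formula gives
$$\log(z^d\,\mathbb EM_d)\ge\log n-\nu+z\nu-O(\log\nu)\ge\frac{\zeta\log n}{2\log\log n}.$$
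For ShapeFit, let $d=\lfloor k\sqrt{(1-6\delta)\nu/2}\rfloor$ and $z=(1-6\delta)ek^2/(2d)$. Then $z\nu\ge ed$, so
$$\log(z^d\,\mathbb EM_d)\ge\log n-\nu+2d-O(\log\nu)\ge\frac\zeta2\sqrt{\log n}.$$
In both cases $z<1$, so $\mathbb EM_d\to\infty$, and Theorem 5 applies to w.h.p. every realization of $G$. ∎

### 2.5 Novelties of This Paper

**What is borrowed.** The oracle scale, its estimation by differentiating $F$, and the comparison of good long edges with all other edges come from [11]. Controlling a deformation by the rotations it induces on triangles comes from [8]. We use the expander mixing lemma [2]. Reducing a sharp threshold to an obstruction at one vertex is a familiar strategy [1, 3].

**No constant is lost at weak vertices.** We compare $G$ with the complete graph spectrally, so $G$ need not contain triangles. This comparison loses constants, but we use it only for strong vertices. At weak vertices the loss is $1+\delta$.

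**The obstruction for LUD.** Corruption elsewhere in the graph limits the scale. Correct edges shorter than about $r$ then push their endpoints apart with unit force. Put $\Lambda=3\log(1/r)$. Our example is a camera at distance $\sqrt{2\Lambda}$ from the origin. A fraction $1/\Lambda$ of its neighbors lie within distance $r$ and push it outward, while the rest lie too close to its radial line to hold it.

This configuration has probability about $1/(2\Lambda)$ per neighbor, and (6) shows that no other configuration does better. For fixed $k$ we have $2\Lambda\sim\frac32\log D$, which is the source of the constant $2/3$.

## 3 Proof of Theorem 3

### 3.1 Preliminaries

A *homothety* is a map $h(x)=ax+b$ with $a\in\mathbb R$ and $b\in\mathbb R^3$. For perturbations $\epsilon_1,\dots,\epsilon_n\in\mathbb R^3$, put $\eta_{ij}=\|P_{ij}(\epsilon_i-\epsilon_j)\|$. These numbers do not change when $h(t_i^*)$ is subtracted from each $\epsilon_i$.

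**Lemma 1.** *On a $D$-expander satisfying the good-bulk condition, every $\epsilon$ admits a homothety $h$ such that $w_i=\epsilon_i-h(t_i^*)$ satisfies*
$$D^{2/3}\sum_{i\text{ strong}}\|w_i\|\le C\sum_{ij\in E}\eta_{ij}.$$

*Proof.* Property 1 of Definition 2.1 gives, for all $f,g\in\mathbb R^n$,
$$\Big|f^TAg-\frac Dn\sum_if_i\sum_jg_j\Big|\le\theta D\|f\|\|g\|. \tag{10}$$
Let $K_l$ be the set of strong vertices located in $U_l$, and let $K=K_1\cup K_2\cup K_3$. Every strong vertex has at least $\pi_0D/8$ neighbors in each $K_l$.

Applying (10) to $\mathbf 1$ and the indicator of the weak vertices shows that at most $(\theta+D^{-0.6})n\le n/2$ vertices are weak. Counting the edges from strong vertices to $K_l$ then gives $|K_l|\ge\pi_0n/48$.

If $y_l\in U_l$ for $l=1,2,3$, then $\|(y_2-y_1)\times v\|+\|(y_3-y_1)\times v\|\ge\|v\|/2$. Consequently, for all $x,v\in\mathbb R^3$,
$$\|v\|\le4\sum_{l=1}^3\|(x-y_l)\times v\|. \tag{11}$$
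Grouping neighbors into disjoint triples, we find that every strong $i$ satisfies
$$\sum_{j\in N(i)\cap K}\|P_{ij}v\|\ge\frac{c'D\|v\|}{2+\|t_i^*\|}. \tag{12}$$
For $i\in K$ the right side is at least $c_1D\|v\|$, with $c_1>0$ absolute. Write
$$\bar\eta=\frac1{nD}\sum_{ij\in E}\eta_{ij},\qquad [v]_S=\frac1n\sum_{i\in S}\|v_i\|,\qquad T=\max\{4/c_1,\,96/\pi_0\}.$$

*Step 1: a small subset of $K$ can be ignored.* Let $v$ differ from $\epsilon$ by a homothety. Then
$$\|P_{ij}v_i\|\le\eta_{ij}+\min(\|v_i\|,\|v_j\|).$$
Insert this in (12) and sum over $i\in K$. To bound the minima, apply (10) to the indicator of $\{i\in K:\|v_i\|>\tau\}$ and integrate over $\tau>0$. The result is
$$(c_1-\theta)[v]_K\le2\bar\eta+\frac1{n^2}\sum_{i,j\in K}\min(\|v_i\|,\|v_j\|).$$
If $B\subseteq K$ and $|K\setminus B|\le n/T$, the last term is at most $2[v]_B+[v]_K/T$. Since $\theta\le c_1/4$,
$$[v]_K\le C(\bar\eta+[v]_B). \tag{13}$$

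*Step 2: comparison with the complete graph.* Choose $h$ to minimize $[w]_K$. We claim that $[w]_K\le C\bar\eta$. By homogeneity we may assume $[w]_K=1$.

Let $B=\{i\in K:\|w_i\|\le T\}$. Then $|K\setminus B|\le n/T$ and $|B\cap K_l|\ge\pi_0n/96$. For $i,j\in B$ put
$$g_{ij}=\|(t_i^*-t_j^*)\times(w_i-w_j)\|.$$
On edges, $g_{ij}^2\le C\eta_{ij}$. Also, $g_{ij}^2$ is a fixed polynomial in bounded variables. It is therefore a sum of boundedly many products of a bounded function of $i$ and a bounded function of $j$. Applying (10) to each product yields
$$\frac1{n^2}\sum_{i,j\in B}g_{ij}^2\le C(\bar\eta+\theta). \tag{14}$$

Pick $a_l\in B\cap K_l$ for $l=1,2,3$. Subtract a homothety from $w$ to obtain $v$ with $v_{a_1}=0$ and $v_{a_2}\perp t_{a_2}^*-t_{a_1}^*$. Then $\|v_{a_2}\|\le Cg_{a_1a_2}$. By (11), for $i\in B$,
$$\|v_i\|\le4\sum_l\big(g_{ia_l}+\|t_i^*-t_{a_l}^*\|\,\|v_{a_l}\|\big).$$
Use this first for $i=a_3$, where the term $l=3$ vanishes, and then for general $i$. We obtain
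$$\|v_i\|\le C\Big(\sum_lg_{ia_l}+g_{a_1a_2}+g_{a_1a_3}+g_{a_2a_3}\Big).$$
Average over the choice of $a_1,a_2,a_3$. By (14) and Cauchy–Schwarz, some choice has $[v]_B\le C\sqrt{\bar\eta+\theta}$. The minimality of $h$ and (13) give
$$1\le[v]_K\le C\big(\bar\eta+\sqrt{\bar\eta+\theta}\big).$$
As $\theta\to0$, this bounds $\bar\eta$ below by an absolute constant and proves the claim.

*Step 3: all strong vertices.* By (12), a strong vertex satisfies
$$c'D^{2/3}\|w_i\|\le\sum_{j\in N(i)\cap K}(\eta_{ij}+\|w_j\|).$$
Sum over $i$, and use the degree bound $3D$ and Step 2. ∎

### 3.2 Details of Proof

Fix any corruption of maximal degree at most $k$. By (3),
$$\sum_{ij\in E_b}\ell_{ij}\le k\sum_i\|t_i^*\|\le2kn.$$

**The scale.** For $c<1/r$, the right derivative of $F$ is at most
$$-\sum_{ij\text{ short}}\ell_{ij}+2\sum_{ij\in E_b}\ell_{ij}\le-kn.$$
As $c\to\infty$, either $F(c)\to\infty$, or all directions are correct and $F$ is eventually zero. Thus $F$ has a minimizer, and all its minimizers are at least $1/r$.

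For ShapeFit, $\mathcal L(t^*)\ge nD/4-4kn\ge nD/5$. Hence $0\le\lambda\le10k/D$.

**A dominance inequality.** For LUD, let $E_0$ consist of the bad edges and the short edges, and set $\lambda=0$. For ShapeFit, let $E_0=E_b$ and take $\lambda$ from (1). Given $\epsilon$, take $w$ from Lemma 1 and put
$$X=\sum_{ij\in E_0}\|w_i-w_j\|+\lambda\sum_{ij\in E}\|w_i-w_j\|,\qquad Y=\sum_{ij\in E\setminus E_0}\eta_{ij}.$$
We claim that
$$X\le(1-\delta/2)Y,\qquad\text{and}\qquad Y=0\ \Rightarrow\ w=0. \tag{15}$$

Let $Z=\sum_{i\text{ strong}}\|w_i\|$. Lemma 1 gives $Z\le CD^{-2/3}(X+Y)$. With $b_i=\deg(i,E_0)+\lambda d_i$, we have $X\le\sum_ib_i\|w_i\|$. Strong vertices have $b_i\le2D^{0.65}$.

For weak $i$, let $I$ consist of its weak neighbors and its neighbors along bad edges. Since $i$ is not fragile,
$$(1+\delta)b_i\|w_i\|\le\sum_{\substack{j\text{ strong}\\ ij\in E\setminus E_0}}\|P_{ij}w_i\|\le\sum_{\substack{j\text{ strong}\\ ij\in E\setminus E_0}}(\eta_{ij}+\|w_j\|). \tag{16}$$
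The first inequality is strict if $w_i\ne0$.

When (16) is summed over weak $i$, each edge occurs at most once and each strong vertex at most $D^{0.4}$ times. Therefore
$$X\le\frac{Y+D^{0.4}Z}{1+\delta}+2D^{0.65}Z\le\frac Y{1+\delta}+CD^{-1/60}(X+Y).$$
This proves the first part of (15) for large $D$. If $Y=0$, then $X=Z=0$, and strictness in (16) gives $w=0$.

**Exactness.** Let $c^*$ minimize $F$, and let $a$ be the ratio of $h$. Every edge outside $E_0$ is good and has $c^*\ell_{ij}>1$. For small $\tau>0$, it therefore contributes zero to $F(c^*+\tau a)$. Hence
$$\mathcal F(c^*t^*+\tau\epsilon)=\mathcal F\big((c^*+\tau a)t^*+\tau w\big)\ge F(c^*+\tau a)+\tau(Y-X)\ge F(c^*)+\frac{\tau\delta Y}2.$$
By convexity, the inequality between the two ends also holds at $\tau=1$. Thus $c^*t^*$ minimizes $\mathcal F$, and any minimizer $c^*t^*+\epsilon$ has $w=0$. Such a minimizer has the form $ct^*+b$, where $c$ minimizes $F$ and so is positive.

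For ShapeFit, put $c^*=1/\mathcal L(t^*)$. The same computation gives $\Phi(c^*t^*+\epsilon)\ge\delta Y/2$. By (15), the only feasible minimizer is $c^*t^*$, up to translation. ∎

## 4 Proof of Theorem 4

### 4.1 The Good-Bulk Condition

The first inequality of (3) follows from the law of large numbers.

By (10), $|E|\ge nD/3$. Since $t_i^*-t_j^*\sim N(0,2I)$ and $r\le1$,
$$\Pr(\ell_{ij}\ge1)>0.9,\qquad\Pr(r/2\le\ell_{ij}\le r)\ge0.06r^3.$$
Count the edges of each of these two kinds. Disjoint edges have independent lengths, so each count has variance at most $6D$ times its mean. Both means are at least $n$. By Chebyshev's inequality, both counts are w.h.p. asymptotic to their means. This gives the second inequality of (3), and also
$$\sum_{ij\text{ short}}\ell_{ij}\ge0.005\,nDr^4\ge5kn.$$

Suppose that $i$ has more than $D^{0.4}$ weak neighbors. Then $N(i)$ contains a set $J$ of $\lceil D^{0.4}/2\rceil$ weak vertices of degree at least $D/2$.

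Fix a set $J$ of this size whose members have degree at least $D/2$. Call a neighbor of $j\in J$ *private* if it lies outside $J$ and is adjacent to no other member of $J$. By property 3, all but $3|J|$ neighbors of $j$ are private. If $j$ is weak, then one of the following occurs:

- $\|t_j^*\|>D^{1/3}$.
- Some $U_l$ contains fewer than $\pi_0D/4$ private neighbors of $j$. The mean of this count is at least $0.4\pi_0D$.
- More than $D^{0.65}/2$ private neighbors lie within distance $r$ of $t_j^*$. Given $t_j^*$, the mean of this count is at most $3Dr^3\le CD^{5/8}$.

By Gaussian tails and Chernoff's bound, the union of these events has probability at most $e^{-c'D^{0.65}}$. The unions for different $j\in J$ depend on disjoint sets of locations. A union bound over $i$ and $J$ gives $n2^{3D}e^{-c'D^{1.05}}$, which tends to zero by (2).

### 4.2 The Probability of Fragility

**Lemma 2.** *Condition on $t_i^*=x$, and let $\rho^2=1+\|x\|^2$. For every unit vector $u$ and every $\beta\ge\beta_0(\delta)$,*
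$$\mathbb E\,e^{-\beta\|P_{ij}u\|}\le(1+\delta)\rho^2/\beta^2.$$

*Proof.* Write $t_j^*=x+s\omega$, with $s\in\mathbb R$ and $\omega$ in the hemisphere centered at $u$. The density of $\omega$ with respect to surface area is
$$\int_{\mathbb R}\frac{s^2e^{-\|x+s\omega\|^2/2}}{(2\pi)^{3/2}}\,ds=\frac{1+\langle x,\omega\rangle^2}{2\pi}\,e^{-\|P_{\omega^\perp}x\|^2/2}\le\frac{\rho^2}{2\pi}.$$
The expectation is therefore at most $\rho^2\int_0^{\pi/2}e^{-\beta\sin\phi}\sin\phi\,d\phi$. The last integral is asymptotic to $\beta^{-2}$. ∎

The left sides of (4) and (5) are $3D$-Lipschitz in $u$. We may thus restrict $u$ to a net of size $C(D/\delta)^2$, at the cost of adding $\delta\le\delta k$ to the right sides. The number of pairs $(u,I)$ is then at most $\exp(C(D^{0.4}+k)\log D)$, which we absorb in $\Gamma$. Fix one pair and condition on $t_i^*=x$.

**Proof of (6).** Put
$$\Lambda=3\log(1/r)=\tfrac34\log(D/k)-3\log6,\qquad\beta=(1-2\delta)\rho\sqrt{2\Lambda}.$$
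If $\|y-x\|\le r$, then $\|y\|^2\ge(1-r)\rho^2-1$. So the probability $q$ that a given edge at $i$ is short satisfies
$$q\le e^{-(1-r)(\Lambda+\rho^2/2)}.$$
By the inequality of arithmetic and geometric means,
$$(1+\delta)\beta\le(1-\delta)(\Lambda+\rho^2/2).$$
Since $r\to0$, it follows that $qe^{(1+\delta)\beta}\le e^{-\delta\Lambda/2}$, uniformly in $x$.

Apply the exponential Markov inequality to (4) with parameter $\beta$. The neighbors are independent. By Lemma 2, each neighbor outside $I$ contributes a factor of at most
$$qe^{(1+\delta)\beta}+\frac{(1+\delta)\rho^2}{\beta^2}\le\frac{1+8\delta}{2\Lambda}\le\frac{2/3+6\delta}{\log(D/k)}=:z.$$
Each neighbor in $I$ contributes at most $1+qe^{(1+\delta)\beta}\le2$. The conditional probability is thus at most
$$e^{(1+2\delta)\beta k}\,(2/z)^{|I|}\,z^{d_i}.$$
Finally, $(1+2\delta)\beta k\le k\rho\sqrt{2\Lambda}\le2k^2\Lambda+\rho^2/4$, and $\mathbb Ee^{\rho^2/4}<\infty$. Averaging over $x$ proves (6).

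**Proof of (7).** Apply the exponential Markov inequality to (5) with the given $\beta$. By Lemma 2, the conditional probability is at most
$$e^{(1+2\delta)\beta k+20\beta kd_i/D}\big((1+\delta)\rho^2/\beta^2\big)^{d_i-|I|}.$$
Since $\rho\ge1$, raising the last exponent to $d_i$ costs a factor of at most $D^{2|I|}$, which we absorb in $\Gamma$. Averaging over $x$ proves (7). ∎

## 5 Proof of Theorem 5

We may assume that $G$ has no isolated vertex, so $|E|\ge n/2$. Among the $M$ given vertices, greedily choose $\lceil M/(\Delta^2+1)\rceil$ whose closed neighborhoods are disjoint. Call them *centers*. Events that depend on the closed neighborhoods of different centers are independent.

For a center $i$, let $u=t_i^*/\|t_i^*\|$, and let $\phi_j$ be the angle between $u$ and $\gamma_{ij}^*$. Thus $\|P_{ij}u\|=\sin\phi_j$. Both constructions use the following estimate.

**Lemma 3.** *Condition on $t_i^*=x$, where $\|x\|\ge R\ge R_0(\delta)$. Fix $N\ge1$ neighbors of $i$ and a number $\sigma>0$ with $\sigma R\le\delta N$. The probability that all their angles $\phi_j$ are acute and $\sum_j\sin\phi_j\le \sigma$ is at least*
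$$\frac1{4N}\left(\frac{(1-2\delta)e\sigma R}{2N}\right)^{2N}.$$

*Proof.* For large $R$, each neighbor satisfies $\langle t_j^*,u\rangle\le\delta R$ with probability at least $1-\delta$. In that case $\phi_j$ is acute and
$$\sin\phi_j\le\frac{z_j}{(1-\delta)R},\qquad\text{where } z_j=\|P_{u^\perp}t_j^*\|.$$
The $z_j$ are independent of each other and of the components along $u$. They have density $ze^{-z^2/2}$.

Put $a=(1-\delta)\sigma R$. On the simplex $\{z_j\ge0,\ \sum_jz_j\le a\}$, the measure $\prod_jz_j\,dz_j$ has mass $a^{2N}/(2N)!$. After normalization, each $z_j^2$ has mean $6a^2/((2N+1)(2N+2))$. Jensen's inequality gives
$$\Pr\Big(\sum_jz_j\le a\Big)\ge\frac{a^{2N}}{(2N)!}\,e^{-a^2/N}.$$
Now use $(2N)!\le4N(2N/e)^{2N}$, $a^2/N\le\delta^2N$ and $(1-\delta)^3e^{-\delta^2}\ge(1-2\delta)^2$. ∎

### 5.1 Proof for LUD

In this subsection put
$$r=\frac{\Delta^{-1/4}}{\log\Delta},\qquad\Lambda=3\log(1/r)=\Big(\frac34+o(1)\Big)\log\Delta,\qquad R=\sqrt{2\Lambda}.$$

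**The corruption limits the scale.** A maximal matching has at least $|E|/(2\Delta)\ge n/(4\Delta)$ edges, and there are at most $n/\Delta^2$ centers. Remove the matching edges that meet a center, and let $E_b$ be what remains. Then $|E_b|\ge|E|/(4\Delta)$. Condition on the directions assigned to $E_b$.

The variables $\xi_{ij}=\|P_{\gamma_{ij}^\perp}(t_i^*-t_j^*)\|$, $ij\in E_b$, are i.i.d. with mean $\sqrt\pi$. The contribution of a bad edge to $F$ is convex, equals 1 at $c=0$, and is at least $c\xi_{ij}$. Its left derivative at $c>0$ is therefore at least $\xi_{ij}-1/c$. Hence, for all $c\ge1/r$,
$$F'(c^-)\ge\sum_{ij\in E_b}(\xi_{ij}-r)-\sum_{ij\in E:\ \ell_{ij}\le r}\ell_{ij}.$$
The first sum is w.h.p. at least $|E|/(4\Delta)$. The second has mean at most $|E|r^4=|E|/(\Delta\log^4\Delta)$. By Markov's inequality, w.h.p.
$$\text{every minimizer of }F\text{ is smaller than }1/r. \tag{17}$$

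**Traps.** For a center $i$, designate $m=\lceil d_i/\Lambda\rceil$ of its neighbors in advance. Call $i$ a *trap* if:

1. $R\le\|t_i^*\|\le R+1$.
2. Each designated neighbor has $\ell_{ij}\le r$ and $\cos\phi_j\ge1-\delta$.
3. The other $N=d_i-m$ neighbors have acute angles, with $\sum_j\sin\phi_j\le \sigma:=(1-2\delta)d_i/\Lambda$.

The first event has probability at least $e^{-2\Lambda}$.

Given the first event, each designated neighbor must fall in a region of volume $\frac{2\pi}3\delta r^3$ inside the ball of radius $R+2$ about the origin. This has probability at least $e^{-(2+\delta)\Lambda}$. The second event thus has probability at least $e^{-(2+\delta)(d_i+\Lambda)}$.

If $d_i\ge2$, then $d_i/2\le N\le d_i$ and $\sigma R\le\delta N$. By Lemma 3, the third event has probability at least
$$\frac1{4d_i}\left(\frac{(1-2\delta)^4e^2}{2\Lambda}\right)^{d_i}.$$
This bound is trivial when $d_i=1$. Multiplying the three bounds,
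$$\Pr(i\text{ is a trap})\ge\frac{e^{-5\Lambda}}{4\Delta}\left(\frac{1-9\delta}{2\Lambda}\right)^{d_i}\ge\Delta^{-6}\left(\frac{2/3-7\delta}{\log\Delta}\right)^d.$$
By the hypothesis and independence, some center is w.h.p. a trap.

**A trap prevents exactness.** Suppose that $ct^*$ minimizes $\mathcal F$ for some $c>0$. Then $c<1/r$ by (17). Move the trap $i$ by $\tau u$ and keep all other cameras fixed. Every edge at $i$ is good.

A designated edge has $c\ell_{ij}<1$. For small $\tau$ its cost is $\|(c\ell_{ij}-1)\gamma_{ij}^*+\tau u\|$, whose derivative at zero is $-\cos\phi_j$.

On any other edge at $i$, the component of $u$ along $\gamma^*_{ij}$ is positive and cannot increase the cost. The cost of that edge therefore grows by at most $\tau\sin\phi_j$.

The right derivative of $\mathcal F$ is thus at most $-(1-\delta)m+\sigma\le-\delta m<0$, a contradiction. ∎

### 5.2 Proof for ShapeFit

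Now call a center a *trap* if all its angles are acute and $\sum_{j\in N(i)}\sin\phi_j\le(1-\delta)k$. Adding neighbors only makes this event less likely, so we may bound its probability as if $d_i=d$.

Take $R=\sqrt{2d}$. Projecting onto a plane shows that $\Pr(\|t_i^*\|\ge R)\ge e^{-d}$. Lemma 3 with $N=d$ and $\sigma=(1-\delta)k$ gives
$$\Pr(i\text{ is a trap})\ge\frac1{4d}\left(\frac{(1-6\delta)ek^2}{2d}\right)^d.$$
So some center $i$ is w.h.p. a trap.

Corrupt any $k$ edges at $i$, giving each a direction orthogonal to its true one. W.h.p. all edge lengths are at most $\log n$, and a maximal matching alone has total length at least $n/(4\Delta)$. Hence $\mathcal L(t^*)>0$ and $\lambda\Delta\to0$.

Starting from $t^*$, move camera $i$ by $-\tau u$. A good edge at $i$ contributes $\sin\phi_j$ to the right derivative of $\mathcal R$. A bad edge contributes $-\cos\phi_j\le\sin\phi_j-1$. The right derivative of $\Phi$ is therefore at most
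$$\sum_{j\in N(i)}\sin\phi_j-k+\lambda\Delta\le-\delta k+o(1)<0.$$
For small $\tau$ the moved configuration has $\mathcal L>0$ and $\mathcal R/\mathcal L<\lambda$. After rescaling, it is feasible and has a smaller objective than the feasible multiple of $t^*$. ∎

## Appendix A. The Random Graphs Are Expanders

Let $G\sim G(n,p)$ with $\log n\le D=np\le n^{1/10}$.

- Property 1 holds because $\|A-\mathbb EA\|=O(\sqrt D)$ w.h.p. when $D\ge\log n$ [10, Theorem 5.2].
- By Chernoff's bound, some degree exceeds $3D$ with probability at most $ne^{-(3\log3-2)D}=o(1)$.
- Fix a vertex and ten others. The probability that all ten are adjacent to it, and that each has fewer than $D/2$ neighbors outside these eleven vertices, is at most $p^{10}e^{-10D/9}$. A union bound gives $nD^{10}e^{-10D/9}=o(1)$, which completes property 2.
- The expected number of copies of $K_{2,3}$ is at most $n^5p^6=o(1)$, which gives property 3.

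For a uniformly random $D$-regular graph with $D\to\infty$ and $D\le n^{1/10}$, property 2 is immediate. All nontrivial eigenvalues are w.h.p. $O(\sqrt D)$ in absolute value [4], which gives property 1. Any six specified edges are all present with probability $O((D/n)^6)$ [9], which gives property 3 as above.

## Appendix B. Constant Degree Determines the Locations

The following argument combines standard facts. Let $G$ be $D$-regular, with $n>D+1$ and second adjacency eigenvalue at most $D-4k-6$. For fixed $k$, regular spectral expanders of sufficiently large constant degree qualify.

Suppose that both $t^*$ and $t'$ agree with all but at most $k$ measured directions at each camera. Their edges are then parallel on a graph $G'$ obtained by deleting at most $2k$ edges at each vertex. The deleted graph has Laplacian norm at most $4k$, so $G'$ has algebraic connectivity at least 6. It is therefore 6-connected [6], and hence generically rigid in the plane [13].

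Project both configurations onto a coordinate plane, and rotate the projection of $t'$ by a right angle. This produces an infinitesimal motion of the projection of $t^*$, which is almost surely generic. The motion is trivial, so the two projections differ by a homothety. Any two coordinate planes share an axis, so the ratios of these homotheties agree. Thus $t'=ct^*+b$, and $c>0$ because the directions agree on $G'$.
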